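# Sharp Rank Thresholds For Convex Confidence Regions For Covariance Functions With Independent Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ trajectories with $\kappa$ independent Karhunen-Loève scores. The scores have bounded moments of order $q>4$, and the variances of their squares are bounded away from zero. For $q>16/3$ and any such score distributions, we prove that the Gaussian approximation to the sample covariance holds uniformly over convex sets if and only if $\kappa=o(n^{1/3})$. For $4<q\le 16/3$, the worst-case critical exponent is $q/4-1$. Below the threshold, Gaussian-calibrated confidence envelopes attain their level uniformly over all eigenvalues and eigenfunctions. Above the critical exponent, there are models in which the coverage of the variance band and of the constant-width envelope tends to zero. For fully observed trajectories, we also construct a data-driven envelope that is valid below the threshold without eigengap conditions.

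**Keyword:** confidence envelope, convex set, covariance function, functional data, Gaussian approximation, Wishart matrix.

## 1 Introduction

Much of functional data analysis rests on the covariance function ([23]), and conclusions about its shape require simultaneous confidence regions. Such regions are usually calibrated by a Gaussian limit. It is therefore important to know how many principal components this limit can accommodate.

Let $\eta_1,\dots,\eta_n$ be i.i.d. random functions on $[0,1]$ with Karhunen-Loève representation

$$\eta_i(x)=m(x)+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k(x). \tag{1}$$

The scores $\xi_{ik}$ have mean 0 and variance 1, and the $\phi_k$ are the eigenfunctions scaled by the square roots of the eigenvalues. With $\phi=(\phi_1,\dots,\phi_\kappa)^T$, the covariance function is $G(x,x')=\phi(x)^T\phi(x')$. Cao, Wang, Li and Yang [8] constructed a simultaneous envelope for $G$ when $\kappa$ is fixed and the scores are independent with more than four moments; see also [9]. They reduce a spline estimator to the $\kappa\times\kappa$ sample covariance matrix of the scores and then apply the multivariate central limit theorem.

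Later works, such as [4, 7, 11], replace finite rank by smoothness conditions, and [7] also treats a slowly growing number of eigenfunctions under eigengap conditions. These results concern particular statistics. Envelopes of any shape, ellipsoids, operator norm balls and simultaneous intervals for arbitrary families of contrasts are all convex constraints on the score covariance matrix. An approximation over all convex sets would justify them at once. The earlier results that we know give this approximation in the following ranges.

| Source | Scores | Range |
|---|---|---|
| Bentkus [3] | six moments | $\kappa=o(n^{1/7})$ |
| Fang and Koike [14] | eight moments | $\kappa=o(n^{1/5})$, up to logarithms |
| Fang and Koike [13], combined with [2] | i.i.d., six moments, diagonal removed | $\kappa=o(n^{1/4})$ |
| Bubeck and Ganguly [6] | i.i.d. log-concave, diagonal removed | $\kappa^3\log^2\kappa=o(n)$ |
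| Bubeck et al. [5], Jiang and Li [16] | Gaussian | $\kappa=o(n^{1/3})$ |

The first two rows come from general theorems for sums of vectors. The last two give convergence in total variation, which cannot hold for discrete scores.

In this paper we find the threshold for independent scores with bounded $q$th moments, $q>4$, whose squares are nondegenerate. The scores may be discrete, skewed, heavy-tailed and not identically distributed. When $q>16/3$, the condition $\kappa=o(n^{1/3})$ is necessary and sufficient for every choice of score distributions. For general $q>4$, the worst-case critical exponent is

$$\min\{1/3,\ q/4-1\}.$$

Beyond this exponent, the band for the variance function and the constant-width envelope can fail completely. For the studentized envelope of [8] on the whole square, we prove validity below the threshold, but we prove sharpness of the exponent only when $q\le16/3$.

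The main results are stated in Section 2. Section 3 explains the structure of the error, Section 4 gives a data-driven calibration for fully observed trajectories, and Section 5 describes the examples that show sharpness. The Appendix contains the proofs.

## 2 Main results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert-Schmidt norm. Let $\xi_i=(\xi_{i1},\dots,\xi_{i\kappa})^T$, with sample mean $\bar\xi$, and put

$$\hat\Sigma=\frac1{n-1}\sum_{i=1}^n(\xi_i-\bar\xi)(\xi_i-\bar\xi)^T,\qquad \hat W=\sqrt n\,(\hat\Sigma-I).$$

The sample covariance function of the trajectories is $\hat G(x,x')=\phi(x)^T\hat\Sigma\,\phi(x')$. The rank, the functions $m$ and $\phi_k$, and the score distributions may all depend on $n$. We use two assumptions.

(A1) *The vectors $\xi_i$ are i.i.d. and have independent coordinates with mean 0 and variance 1. For fixed $q>4$ and $B<\infty$, and all $k$, $E|\xi_{1k}|^q\le B$ and $s_k^2:=\operatorname{var}(\xi_{1k}^2)\ge1/B$.*

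(A2) *$\kappa^3=o(n)$, and $\kappa=O(n^\beta)$ for some $\beta<q/4-1$.*

The second part of (A2) follows from the first when $q>16/3$.

Let $Z$ be a symmetric matrix with independent entries $Z_{kl}\sim N(0,1)$ for $l<k$ and $Z_{kk}\sim N(0,s_k^2)$. The field $\zeta(x,x')=\phi(x)^TZ\phi(x')$ is the limit found in [8]. Its variance is

$$V(x,x')=G(x,x')^2+G(x,x)G(x',x')+\sum_{k=1}^\kappa(s_k^2-2)\phi_k^2(x)\phi_k^2(x').$$

Define

$$\Delta_n=\sup_{\mathcal A}\big|P(\hat W\in\mathcal A)-P(Z\in\mathcal A)\big|,$$

where $\mathcal A$ ranges over all convex Borel sets of symmetric matrices.

**Theorem 2.1.** *Suppose that (A1) holds.*

*(a) Under (A2), $\Delta_n\to0$.*

*(b) If $q>16/3$, then $\Delta_n\to0$ if and only if $\kappa=o(n^{1/3})$.*

Take a region $\mathcal D\subset[0,1]^2$ and a function $v>0$ on $\mathcal D$ with $0<\sup_{\mathcal D}V^{1/2}/v<\infty$. Then $\sup_{\mathcal D}|\zeta|/v$ is a nonzero seminorm of $Z$, so its distribution is continuous. Let $Q_{1-\alpha}$ be its $(1-\alpha)$ quantile, and consider the envelope

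$$\hat G(x,x')\pm n^{-1/2}Q_{1-\alpha}\,v(x,x'),\qquad (x,x')\in\mathcal D. \tag{2}$$

Three choices are standard:

- the *studentized envelope*, with $\mathcal D=[0,1]^2$ and $v=V^{1/2}$;
- the *constant-width envelope*, with $\mathcal D=[0,1]^2$ and $v=1$;
- the *variance band*, with $\mathcal D$ the diagonal and $v=V^{1/2}$.

Coverage by (2) is a closed convex constraint on $\hat W$, which gives the next result.

**Corollary 2.1.** *Under (A1) and (A2), the probability that (2) contains $G$ on all of $\mathcal D$ differs from $1-\alpha$ by at most $\Delta_n=o(1)$. This bound does not depend on $m$, $\phi$, $\mathcal D$, $v$ or $\alpha$.*

The following theorem shows that the two exponents in (A2) are needed for envelopes themselves.

**Theorem 2.2.** *Let $\kappa_n$ be a sequence of integers. Each statement below refers to a sequence of models (1) of rank at most $\kappa_n$.*

*(a) Suppose $\kappa_n^3\ge c_0n$ for some $c_0>0$. For every sufficiently small $\alpha$, there are Gaussian models in which the coverage of the variance band has upper limit less than $1-\alpha$.*

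*(b) Suppose $\kappa_n\ge n^\beta$ with $\beta>1/3$. There are Gaussian models in which the coverage of the variance band and of the constant-width envelope tends to 0 for every $\alpha\in(0,1)$.*

*(c) Suppose $\kappa_n\ge n^\beta$ with $\beta>q/4-1$. There are models with i.i.d. scores, satisfying (A1) for some $B$, in which the coverage of all three envelopes tends to 0 for every $\alpha\in(0,1)$.*

**Remark 1.** Theorem 2.1 also covers one-sided envelopes, and simultaneous intervals for $\iint a(x)G(x,x')b(x')\,dx\,dx'$ over any family of pairs $(a,b)$. For such contrasts, the failures in Theorem 2.2(a) and (b) occur in every Gaussian model of rank $\kappa_n$, however smooth; see Section 5.

Now suppose that one observes $Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij}$ for $1\le j\le N$. The errors are i.i.d., independent of the scores, and satisfy the moment conditions in (A1). Average each curve within $M\le N$ disjoint bins. Let $\check G$ be any estimator obtained by applying a nonrandom linear map to the sample covariance matrix of these averages. With $M=N$, this includes the tensor product spline fit of [8] to the off-diagonal covariances, with pointwise sample means used for centering.

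The standardized bin errors act as up to $M$ further scores. Thus $\sqrt n(\check G-E\check G)$ is a linear function of the enlarged matrix $\hat W$. Apply the same function to the enlarged matrix $Z$. Let $\check V$ be the variance of the resulting field, assumed positive, and let $\check Q_{1-\alpha}$ be its studentized critical value.

**Corollary 2.2.** *Suppose that (A1) holds, that (A2) holds with $\kappa+M$ in place of $\kappa$, and that*

$$\sup|E\check G-G|/\check V^{1/2}=o\big(\{n(\kappa+M)\}^{-1/2}\big).$$

*Then the coverage of $\check G\pm n^{-1/2}\check Q_{1-\alpha}\check V^{1/2}$ tends to $1-\alpha$, whatever the function $\sigma(\cdot)$.*

## 3 Error structure for the covariance estimator

For a symmetric matrix $A$, let $\operatorname{vec}A$ list the entries $A_{kl}$ for $l<k$ and $A_{kk}/s_k$. Then $\operatorname{vec}Z$ is standard normal in dimension $d=\kappa(\kappa+1)/2$. We first remove the estimated mean and the largest scores.

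**Proposition 3.1.** *Suppose that (A1) holds, $\kappa=O(n^{1/3})$, and $\kappa=O(n^\beta)$ for some $\beta<q/4-1$. For some $\delta>0$ and all large $n$, there are scores $\xi^\circ_{ik}$ that satisfy (A1) with a larger $B$ and*

$$|\xi_{ik}^\circ|\le2n^{1/4-\delta}, \tag{3}$$

*with the following property. If $W^\circ=n^{-1/2}\sum_i(\xi_i^\circ\xi_i^{\circ T}-I)$, and $w$ is $\operatorname{vec}W^\circ$ formed with the constants $s_k^\circ$ of the new scores, then*

$$\|\hat W-W^\circ\|+|\operatorname{vec}\hat W-w|=O_p(\kappa/\sqrt n)+o_p(\kappa^{-1/2}).$$

Following Bubeck and Ganguly [6], we then reveal the scores one component at a time. Given $X_i=(\xi^\circ_{i1},\dots,\xi^\circ_{i,k-1})^T$ for $i\le n$, the $k$th block of $w$ is a sum of independent vectors:

$$S_k=\sum_{i=1}^nY_i,\qquad Y_i=n^{-1/2}\Big(\xi_{ik}^\circ X_i,\ \frac{\xi_{ik}^{\circ2}-1}{s_k^\circ}\Big)\in\mathbb R^k. \tag{4}$$

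The entropy argument in [6] uses log-concavity. We instead add a small amount of Gaussian noise and compute the density of (4) by exponential tilting, a device used in growing dimension by Portnoy [22].

**Proposition 3.2.** *Under (A1) and (A2), let $g\sim N(0,I_d)$ be independent of $w$ and let $\tau=n^{-1/3}$. The total variation distance between the law of $w+\tau g$ and $N(0,I_d)$ tends to 0.*

The added noise has length of order $\tau\sqrt d$, and a convex set can have Gaussian surface area of order $d^{1/4}$. Multiplying these two bounds would lose the threshold. The next proposition removes the noise at a lower cost.

**Proposition 3.3.** *Consider any sequence of random vectors $w\in\mathbb R^d$, with $g\sim N(0,I_d)$ independent of $w$. Suppose that $\tau\sqrt d\to0$ and that the total variation distance between the laws of $w+\tau g$ and $g$ tends to 0. Then*

$$\sup_{\mathcal A\text{ convex}}|P(w\in\mathcal A)-P(g\in\mathcal A)|\to0.$$

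## 4 Implementation

The critical value in (2) depends on $\phi$ and on the fourth moments of the scores. Estimating these moments from sample principal components, as in [8], relies on separated eigenvalues. We fit them jointly with a rotation, which needs no separation.

Suppose that the trajectories are fully observed and that $G(x,x)>0$ for all $x$. Take an independent pilot sample of size $n_1$, and proceed as follows.

1. From the pilot sample, compute the vector $\hat\psi$ of scaled eigenfunctions with positive eigenvalues. Compute also the centered score vectors $\hat\xi_i$, whose sample covariance is $I$.
2. For unit vectors $u$, put $\hat M(u)=n_1^{-1}\sum_i\min\{(u^T\hat\xi_i)^4,L\}$, where $L=\sqrt{n_1}/\log n_1$.
3. Choose an orthonormal basis $\{\hat o_k\}$ and numbers $\hat c_k\ge-2$ that minimize, to within $1/n_1$,
$$\sup_{|u|=1}\Big|\hat M(u)-3-\sum_k\hat c_k(\hat o_k^Tu)^4\Big|.$$
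4. Compute $\hat V$ and the studentized critical value $\hat Q_{1-\alpha}$ on $\mathcal D$ from the field $\zeta$, with $\hat o_k^T\hat\psi$ and $\hat c_k+2$ in place of $\phi_k$ and $s_k^2$.

**Theorem 4.1.** *In this setting, suppose that (A1) holds and that (A2) holds for both $n$ and $n_1$. Then the coverage of $\hat G\pm n^{-1/2}\hat Q_{1-\alpha}\hat V^{1/2}$ on $\mathcal D$ tends to $1-\alpha$, and $\sup|\hat V/V-1|=o_p(1)$. Both statements are uniform in $m$, $\phi$ and $\mathcal D$.*

Whenever (A2) holds for $n$, it also holds for some $n_1=o(n)$, so a vanishing fraction of the curves suffices. Step 3 is nonconvex, and we make no claim about its running time.

## 5 Examples

**Example 1.** Let the scores be Gaussian. Divide $[0,1]$ into $p$ equal intervals and set $\phi=t_j$ on the $j$th, where $t_1,\dots,t_p$ are unit vectors in $\mathbb R^\kappa$. A rotation makes the $\phi_k$ orthogonal without changing the law of the process. The variance band then involves $p$ chi-squared variables. For well spread directions, their skewness affects the maximum once $\log p$ reaches the order $n^{1/3}$, as it does for the independent coordinates in [12]. This example gives Theorem 2.2(a) and (b).

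In any model of rank $\kappa$ the $\phi_k$ are linearly independent, so there are functions $a_j$ with $\int a_j\phi=t_j$. For Gaussian scores, the simultaneous intervals for $\operatorname{var}(\int a_j\eta_1)$ coincide with the variance band of Example 1. This justifies Remark 1.

**Example 2.** Let the $\phi_k$ be the indicators of $\kappa$ intervals that partition $[0,1]$, and let the scores have a standardized Student distribution. When $\kappa$ is large, a single extreme score dominates one diagonal entry. This is the moment obstruction studied in [18], and it gives Theorem 2.2(c).

## APPENDIX

The constants $c,C>0$ do not depend on $n$, and $n$ is taken large. When $\kappa=O(n^{1/3})$ we may assume $q\le6$, since a larger $q$ can be replaced by 6 with $\beta=1/3$. We use symmetrization, contraction, Gaussian isoperimetry and the equivalence of moments of Gaussian polynomials as in [19].

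### A.1 Preliminaries

Let $\gamma=N(0,I_d)$. For a convex set $\mathcal A$, let $\mathcal A^t$ be its closed $t$-neighborhood, and let $\mathcal A^{-t}$ be the set of centers of closed balls of radius $t$ contained in $\mathcal A$. Ball's inequality ([2]; see also [3]) states that

$$\gamma(\mathcal A^t\setminus\mathcal A^{-t})\le 8td^{1/4}. \tag{A.1}$$

Under (A1) and (3), Rosenthal's inequality for nonnegative variables gives, for each fixed integer $j\ge2$,

$$E|\xi_1^\circ|^{2j}\le C(\kappa^j+\kappa n^{(j-2)/2}). \tag{A.2}$$

Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The Gaussian Kullback-Leibler formula gives

$$h^2\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le C\|\Sigma_1-\Sigma_2\|^2\quad\text{if }\Sigma_1\succeq cI. \tag{A.3}$$

The next lemma is a simple case of the Hellinger process bounds in [15].

**Lemma A.1.** *Let $T_1,\dots,T_\kappa$ be adapted to a filtration, with conditional densities $f_k$ given the past. Let $\varphi_k$ be nonrandom densities. If $\sum_kEh^2(f_k,\varphi_k)\to0$, then the total variation distance between the law of $(T_k)$ and $\prod_k\varphi_k$ tends to 0.*

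PROOF. By convexity of $h^2$, we may use the natural filtration of $(T_k)$. Fix $\epsilon\in(0,1)$. Replace $f_k$ by $\varphi_k$ from the first $k$ at which $\sum_{j\le k}h^2(f_j,\varphi_j)>2\epsilon$. By Markov's inequality, this changes the joint law by $o(1)$ in total variation.

For the modified densities, $a_k=\int\sqrt{f_k\varphi_k}=1-h^2(f_k,\varphi_k)/2$ satisfies $\prod_ka_k\ge1-\epsilon$ on every path. The functions $\sqrt{f_k\varphi_k}/a_k$ are probability kernels, so $\int\prod_k\sqrt{f_k\varphi_k}\ge1-\epsilon$. The modified law is therefore within $\sqrt{2\epsilon}$ of the product law. □

The following bound is in the spirit of the gap-free perturbation theory of [1].

**Lemma A.2.** *Let $\{e_k\}$ and $\{o_j\}$ be orthonormal bases of $\mathbb R^\kappa$, and let $\mathcal T=\sum_kc_ke_k^{\otimes4}-\sum_jb_jo_j^{\otimes4}$. If $\sup_{|u|=1}|\mathcal T(u,u,u,u)|\le\epsilon$, then $\|\mathcal T\|^2\le C\kappa\epsilon^2$.*

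PROOF. The matrix $P_{kj}=(e_k^To_j)^2$ is doubly stochastic. By polarization, the vectors $\mathcal T(e_k,e_k,e_k,\cdot)$ and $\mathcal T(o_j,o_j,o_j,\cdot)$ have length at most $C\epsilon$. Summing their squared lengths gives

$$\sum_{k,j}P_{kj}\{(c_k-b_jP_{kj})^2+(b_j-c_kP_{kj})^2\}\le C\kappa\epsilon^2. \tag{A.4}$$

Direct expansion gives

$$\|\mathcal T\|^2=\sum_{k,j}P_{kj}\{(c_k-b_jP_{kj})^2+b_j^2(1-P_{kj}^2)\}.$$

The identity $(1-P^2)b=(b-cP)+P(c-bP)$ and (A.4) yield $\sum_{P_{kj}\le1/2}P_{kj}b_j^2\le C\kappa\epsilon^2$. For each $j$, at most one $k$ has $P_{kj}>1/2$. For that $k$ we have $b_j^2(1-P_{kj}^2)\le2\sum_{l\ne k}P_{lj}b_j^2$, and these terms have already been bounded. □

### A.2 Proof of Proposition 3.1

Choose $\delta>0$ so that $U=n^{1/4-\delta}$ satisfies $n\kappa U^{-q}\to0$. With probability tending to 1, no score exceeds $U$ in absolute value. Let $\mu_k$ and $v_k^2$ be the mean and variance of $\xi_{1k}1(|\xi_{1k}|\le U)$, and let $\xi^\circ_{ik}$ be the standardized truncated score. Then (3) holds, and

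$$|\mu_k|\le CU^{1-q},\qquad|v_k-1|\le CU^{2-q},\qquad|s_k^\circ-s_k|\le CU^{4-q}=o(1/\kappa).$$

Put $W=n^{-1/2}\sum_i(\xi_i\xi_i^T-I)$ and $D=\operatorname{diag}(v_k)$. On the event above,

$$W=DW^\circ D+\sqrt n\,(D^2-I+\mu\mu^T+D\bar\xi^\circ\mu^T+\mu\bar\xi^{\circ T}D).$$

Since $\|W^\circ\|=O_p(\kappa)$ and $\sqrt n|\bar\xi^\circ|=O_p(\sqrt\kappa)$, we obtain

$$\|W-W^\circ\|=O_p(\sqrt{n\kappa}\,U^{2-q})=o_p(\kappa^{-1/2}).$$

The diagonal of $W^\circ$ has length $O_p(\sqrt\kappa)$, so replacing $s_k$ by $s_k^\circ$ also costs $o_p(\kappa^{-1/2})$. Finally,

$$\hat W=\frac n{n-1}(W-\sqrt n\,\bar\xi\bar\xi^T)+\frac{\sqrt n}{n-1}I,$$

so $\|\hat W-W\|=O_p(\kappa/\sqrt n)$. □

### A.3 Proof of Proposition 3.2

We drop the superscript $\circ$. Put $r=q/2\in(2,3]$ and $\ell=n^{1-r/2}$. By (A2), there is a sequence $K$ with

$$\kappa=o(K),\qquad K^3=o(n),\qquad K\ell\to0.$$

*Step 1: the earlier components.* Let $\mathcal E_k$ be the event that the vectors $X_i$ in (4) satisfy

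$$\Big\|\frac1n\sum_iX_iX_i^T-I\Big\|+|\bar X|\le n^{-1/8},\qquad\max_i|X_i|\le n^{1/4},$$

$$\sup_{|u|=1}\frac1n\sum_i|u^TX_i|^3\le C_0,\qquad\frac1n\sum_i|X_i|^4\le K^2.$$

We claim that $P(\bigcap_k\mathcal E_k)\to1$ for a large constant $C_0$. It suffices to check the four bounds for the full vectors $\xi_i$.

The first and last follow from Markov's inequality, since the expectations are $O(\kappa/\sqrt n)$ and $O(\kappa^2)$. The second follows from (3) and Bernstein's inequality for $|\xi_i|^2-\kappa$. For the third, note that $E|u^T\xi_1|^3\le C$ and that $t\mapsto|t|^3$ is $3|\xi_i|^2$-Lipschitz on $[-|\xi_i|,|\xi_i|]$. With random signs $\epsilon_i$, symmetrization and contraction bound the expected uniform deviation by

$$\frac Cn E\Big|\sum_i\epsilon_i|\xi_i|^2\xi_i\Big|\le C(E|\xi_1|^6/n)^{1/2},$$

which tends to 0 by (A.2).

In Steps 2 to 4 we condition on the first $k-1$ components and assume $\mathcal E_k$. All bounds are uniform in $k$ and in the conditioning. Let $\Gamma=\operatorname{cov}(S_k)$ and $\Sigma=\Gamma+\tau^2I$. The blocks of $\Gamma$ are $n^{-1}\sum_iX_iX_i^T$, $\bar XE\xi_{1k}^3/s_k$ and 1. Hence $\Gamma$ and $\Sigma$ have spectra in $[1/2,2]$. Moreover,

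$$|Y_i|\le Cn^{-\delta},\qquad\sum_iE|y^TY_i|^r\le C\ell|y|^r\quad(y\in\mathbb R^k). \tag{A.5}$$

*Step 2: a formula for the density.* For $z\in\mathbb C^k$, put

$$M_i(z)=Ee^{z^TY_i},\qquad\Psi(z)=e^{-z^T\Gamma z/2}\prod_iM_i(z).$$

Let $g_k$ be the $k$th block of $g$. Let $f$ and $\varphi_\Sigma$ be the densities of $S_k+\tau g_k$ and $N(0,\Sigma)$. Fourier inversion of $e^{\theta^Tx}f(x)$, evaluated at $x=\Sigma\theta$, gives

$$\frac{f(\Sigma\theta)}{\varphi_\Sigma(\Sigma\theta)}=E_y\Psi(\theta+\mathrm iy),\qquad y\sim N(0,\Sigma^{-1}). \tag{A.6}$$

Split vectors as $\theta=(\theta',\theta_0)$, where $\theta_0$ is the last coordinate, and define

$$\Theta=\Big\{\theta:\ |\theta|^2\le K,\ \ |\theta_0|\le\log n,\ \ \max_i|X_i^T\theta'|\le n^{1/4}\log n\Big\}.$$

Let $x$ have density $f$ or $\varphi_\Sigma$. In both cases $E|x|^2\le2k$ and

$$\operatorname{var}(|x|^2)\le2\|\Sigma\|^2+\sum_iE|Y_i|^4\le Ck.$$

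Apply Chebyshev's inequality to the first constraint in $\Theta$, and Bernstein's inequality and Gaussian tail bounds to the others. This gives $P(\Sigma^{-1}x\notin\Theta)\le C(\kappa/K^2+1/n)$. Taking $\theta\sim N(0,\Sigma^{-1})$ independent of $y$, we obtain

$$h^2(f,\varphi_\Sigma)\le C(\kappa/K^2+1/n)+E_\theta\big[1_\Theta\,|E_y\Psi(\theta+\mathrm iy)-1|^2\big]. \tag{A.7}$$

*Step 3: the range $|y|^2\le K$.* Let $\theta\in\Theta$, $z=\theta+\mathrm iy$ and $u_i=X_i^Tz'/\sqrt n$. Then $z^TY_i=a_i+b_i$, where

$$a_i=u_i\xi_{ik},\qquad b_i=\frac{z_0(\xi_{ik}^2-1)}{s_k\sqrt n}.$$

The real parts of $a_i$ and $b_i$ are $O(n^{-\delta}\log n)$. On $\mathcal E_k$ we also have

$$\max_i|u_i|=o(1),\qquad\sum_i|u_i|^2\le C|z'|^2,\qquad\sum_i|u_i|^3\le CK^{3/2}/\sqrt n.$$

Let $R(t)=e^t-1-t-t^2/2$. When $|\operatorname{Re}t|\le2$, Taylor's formula gives $|R(t)-t^3/6|\le C|t|^4$ and $|R'(t)|\le C\min(|t|^2,|t|)$. Integrating $R'$ from $a_i$ to $a_i+b_i$ yields

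$$|R(a_i+b_i)-a_i^3/6|\le C(|a_i|^4+|a_i|^2|b_i|+|b_i|^r).$$

Also $|M_i(z)-1|\le C(|u_i|^2+|z_0|^2/n)=o(1)$, so

$$\log M_i(z)=\tfrac12E(z^TY_i)^2+ER(a_i+b_i)+O(|u_i|^4+|z_0|^4/n^2).$$

Sum over $i$ and use $|z_0|^4/n\le\ell|z_0|^r$. The result is $|\log\Psi(z)|\le C\Lambda(z)$, where

$$\Lambda(z)=\Big|\sum_iu_i^3\Big|+\sum_i|u_i|^4+\frac{|z_0||z'|^2}{\sqrt n}+\ell|z_0|^r.$$

In the present range $\Lambda(z)\le o(1)(1+|z_0|^2)$, because $K^3/n\to0$ and $K\ell\to0$. At $y=0$ we also get $\Psi(\theta)\le2$, because $|\theta_0|\le\log n$.

The inequality $|e^t-1|\le|t|e^{|t|}$ and the Cauchy-Schwarz inequality now give

$$E_{\theta,y}\big[1_\Theta\,1(|y|^2\le K)\,|\Psi-1|^2\big]\le C(E_{\theta,y}\Lambda^4)^{1/2}.$$

Let $A=n^{-3/2}\sum_iX_i^{\otimes3}$, so that $\sum_iu_i^3=A(z',z',z')$. Since $\theta$ and $y$ are i.i.d., $z'$ is a complex Gaussian vector with $Ez'z'^T=0$ and bounded covariance. Wick's formula gives $E|A(z',z',z')|^2\le C\|A\|^2$, and the $L^4$ and $L^2$ norms of this polynomial are comparable. Minkowski's inequality handles the other terms of $\Lambda$. Hence

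$$E_{\theta,y}\big[1_\Theta\,1(|y|^2\le K)\,|\Psi-1|^2\big]\le C\Big(\|A\|^2+\frac{K^4}{n^2}+\frac{\kappa^2}n+\ell^2\Big). \tag{A.8}$$

*Step 4: the range $|y|^2>K$.* Fix $\theta\in\Theta$. The function $\chi_i(y)=M_i(\theta+\mathrm iy)/M_i(\theta)$ is the characteristic function of a law whose density with respect to the law of $Y_i$ is at least $1/2$. Let $Y_i^*$ be an independent copy of $Y_i$. From $|\chi_i|\le\exp\{-(1-|\chi_i|^2)/2\}$ we get

$$\prod_i|\chi_i(y)|\le H(y):=\exp\Big[-\frac18\sum_iE\{1-\cos y^T(Y_i-Y_i^*)\}\Big].$$

Since $\Psi(\theta)\le2$, it follows that, with $s=\tau^2/2$,

$$E_y\big[|\Psi(\theta+\mathrm iy)|\,1(|y|^2>K)\big]\le C^k\int_{|y|^2>K}H(y)e^{-s|y|^2}dy.$$

By (A.5) and $1-\cos t\ge t^2/2-|t|^r$, there is $c_1>0$ such that $H(y)\le e^{-|y|^2/32}$ for $|y|^2\le c_1n$. The integral over $K<|y|^2\le c_1n$ is therefore at most $C^ke^{-K/64}$.

Let $J$ be the integral over $|y|^2>c_1n$. For discrete scores $H$ need not be small there. However, $H$ is the characteristic function of a compound Poisson vector $\Pi$, so

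$$I(s):=\int H(y)e^{-s|y|^2}dy=(\pi/s)^{k/2}Ee^{-|\Pi|^2/(4s)}.$$

This shows that $I(s/2)\le2^{k/2}I(s)$. Consequently

$$J\le e^{-c_1ns/2}I(s/2)\le2^{k/2}e^{-c_1ns/2}(C^k+J).$$

Here $ns=n^{1/3}/2$ and $k=o(n^{1/3})$, so $J\le e^{-cn^{1/3}}$. Since $k=o(K)$, we conclude that

$$E_y\big[(|\Psi|+1)\,1(|y|^2>K)\big]\le e^{-cK}. \tag{A.9}$$

*Step 5: summation.* We now average over the earlier components. Independence of the coordinates and (A.2) give

$$E\|A\|^2=n^{-3}\sum_{i,j}E(X_i^TX_j)^3\le n^{-2}E|\xi_1|^6+n^{-1}\sum_l(E\xi_{1l}^3)^2\le C\kappa/n.$$

Also $E\|\Sigma-I\|^2\le C(\kappa^2/n+\kappa\tau^4)$. By (A.3) and (A.7)-(A.9),

$$\sum_{k=1}^\kappa E\big[1_{\mathcal E_k}h^2(f,\varphi_I)\big]\le C\Big(\frac{\kappa^3}n+\frac{\kappa^2}{K^2}+\frac{\kappa K^4}{n^2}+\kappa\ell^2+\kappa^2\tau^4+\kappa e^{-cK}\Big)\to0.$$

Let $T_k=S_k+\tau g_k$ on $\mathcal E_k$, and $T_k=g_k$ otherwise. The event $\mathcal E_k$ depends only on the first $k-1$ components, so Lemma A.1 applies to $(T_k)$. By Step 1, $(T_k)=w+\tau g$ with probability tending to 1. □

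### A.4 Proof of Proposition 3.3

Fix $\epsilon\in(0,1/2)$ and a nonempty convex set $\mathcal A$. The $o(1)$ terms below are uniform in $\mathcal A$. By Gaussian isoperimetry, there is $M=M(\epsilon)$ such that the $M$-neighborhood of any set of measure at least $\epsilon$ has measure at least $1-\epsilon$. We also require $P\{N(0,1)>-M\}\ge1-\epsilon$.

If $x\notin\mathcal A$, there is a unit vector $u$ with $u^Ta\le u^Tx$ for all $a\in\mathcal A$. Then $x+\tau g\notin\mathcal A^{-M\tau}$ whenever $u^Tg>-M$. By (A.1),

$$(1-\epsilon)P(w\notin\mathcal A)\le P(w+\tau g\notin\mathcal A^{-M\tau})\le1-\gamma(\mathcal A)+o(1).$$

For the opposite bound, suppose first that $\gamma(\mathcal A)\ge\epsilon$. Convexity gives $\mathcal A+\tau\mathcal A=(1+\tau)\mathcal A$. Thus $x\in\mathcal A$ and $g\in\mathcal A^M$ imply $x+\tau g\in\{(1+\tau)\mathcal A\}^{M\tau}$. By (A.3), $\gamma\{(1+\tau)\mathcal A\}\le\gamma(\mathcal A)+C\tau\sqrt d$. Therefore

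$$(1-\epsilon)P(w\in\mathcal A)\le\g(\mathcal A)+C\tau\sqrt d+8M\tau d^{1/4}+o(1)=\gamma(\mathcal A)+o(1),$$

where $\g=\gamma$. If $\gamma(\mathcal A)<\epsilon$, apply this bound to a neighborhood of $\mathcal A$ of measure $\epsilon$. Letting $\epsilon\to0$ completes the proof. □

### A.5 Proofs of Theorem 2.1 and Corollary 2.2

PROOF OF THEOREM 2.1. Under (A2), $\tau\sqrt d\le n^{-1/3}\kappa\to0$. Propositions 3.2 and 3.3 give the approximation over convex sets for $w$. Proposition 3.1 gives $|\operatorname{vec}\hat W-w|=o_p(d^{-1/4})$, and (A.1) transfers the approximation to $\hat W$. This proves (a) and the sufficiency in (b).

For necessity, suppose that $\Delta_n\to0$ while $\kappa^3\ge c_0n$ along a subsequence. Passing to a principal submatrix cannot increase $\Delta_n$, so we may assume $\kappa^3/n\to c_0>0$. Proposition 3.1 applies because $q>16/3$.

Write $A_*$ for the matrix $A$ with its diagonal set to zero, and define the convex function

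$$F(A)=\operatorname{tr}(I+\kappa^{-1/2}A_*)^4.$$

Its cubic term is a triangle statistic, as in [5]. Let $D_i=(\xi^\circ_i\xi_i^{\circ T})_*$, so that $W_*^\circ=n^{-1/2}\sum_iD_i$ and $\|D_i\|\le|\xi_i^\circ|^2$.

The first two moments of $W^\circ_*$ and $Z_*$ agree. Moreover,

$$E\operatorname{tr}(W_*^\circ)^3=\frac{\kappa(\kappa-1)(\kappa-2)}{\sqrt n},$$

$$E\operatorname{tr}(W_*^\circ)^4-E\operatorname{tr}Z_*^4=\frac{E\operatorname{tr}D_1^4-E\operatorname{tr}Z_*^4}n=O(\kappa^4/n+\kappa).$$

Hence

$$EF(W^\circ)-EF(Z)\to4\sqrt{c_0}. \tag{A.10}$$

We next bound the variances. For independent centered symmetric matrices $A_i$, the matrix Rosenthal inequality ([20], Corollary 7.4) gives

$$E\operatorname{tr}\Big(\sum_iA_i\Big)^6\le C\Big\{\operatorname{tr}\Big(\sum_iEA_i^2\Big)^3+\sum_iE\operatorname{tr}A_i^6\Big\}.$$

Put $P=I+(n\kappa)^{-1/2}\sum_{i\ge2}D_i$ and $D=(n\kappa)^{-1/2}D_1$. Since $ED_1^2=(\kappa-1)I$, this inequality and (A.2) give $E\operatorname{tr}P^6\le C\kappa$. The same bound holds for $P+D$ and for $I+\kappa^{-1/2}Z_*$. Now

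$$|\operatorname{tr}(P+D)^4-\operatorname{tr}P^4-4\operatorname{tr}(P^3D)|\le C\{(\operatorname{tr}P^6)^{1/3}\|D\|^2+\|D\|^4\},$$

and $E\{\operatorname{tr}(P^3D)\}^2\le2E\operatorname{tr}P^6/(n\kappa)$. The Efron-Stein inequality and (A.2) yield

$$\operatorname{var}F(W^\circ)\le C\Big\{1+\frac{\kappa^{2/3}(\kappa^4+\kappa n)}{n\kappa^2}+\frac{\kappa^8+\kappa n^3}{n^3\kappa^4}\Big\}=O(1).$$

The Gaussian Poincaré inequality gives $\operatorname{var}F(Z)=O(1)$.

Proposition 3.1 gives $\|\hat W-W^\circ\|=o_p(1)$. Hölder's inequality for Schatten norms and the sixth moment bound then give $F(\hat W)-F(W^\circ)=o_p(1)$.

Along a further subsequence, $F(Z)-EF(Z)$ converges in law to a limit with mean zero. The sublevel sets of $F$ are convex and $\Delta_n\to0$, so $F(W^\circ)-EF(Z)$ has the same limit. Its variance is bounded, so its mean tends to zero. This contradicts (A.10). □

PROOF OF COROLLARY 2.2. A standardized bin error has the form $e=\sum_ja_j\varepsilon_{1j}$ with $\sum_ja_j^2=1$. Rosenthal's inequality bounds $E|e|^q$, and

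$$\operatorname{var}(e^2)=2+(E\varepsilon_{11}^4-3)\sum_ja_j^4\ge\min(2,1/B).$$

Thus Theorem 2.1(a) applies to the enlarged score vector. The studentized field consists of linear forms of unit length in $\operatorname{vec}Z$. By (A.1), changing its critical value by $t$ changes the Gaussian coverage by at most $Ct\sqrt{\kappa+M}$. The bias condition makes this change $o(1)$. □

### A.6 Proof of Theorem 2.2

*Parts (a) and (b).* In Example 1, draw $t_1,\dots,t_p$ independently and uniformly from the unit sphere of $\mathbb R^{\kappa}$, with $\kappa=\kappa_n$. We average over the directions and then fix a choice that does at least as well as the average.

Put $\nu=n-1$ and $U_j=\nu\,t_j^T\hat\Sigma t_j\sim\chi^2_\nu$. For $Q\to\infty$ with $Q=o(n^{1/4})$, define

$$B_j=\{|U_j-\nu|>Q\sqrt{2\nu}\},\qquad P_1=P(B_1),\qquad P_2=P(B_1\cap B_2).$$

On $B_j$, a variance band with critical value at most $Q$ fails to cover. The second moment inequality gives

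$$P\Big(\bigcup_jB_j\Big)\ge\{(pP_1)^{-1}+P_2/P_1^2\}^{-1}. \tag{A.11}$$

Let $\bar\Phi$ be the standard normal tail. Cramér's theorem ([21], Chapter VIII) states that, uniformly for $0\le u=o(\nu^{1/4})$,

$$P\{\pm(\chi_\nu^2-\nu)>u\sqrt{2\nu}\}=\bar\Phi(u)\exp\{\pm\sqrt2u^3/(3\sqrt\nu)\}\{1+o(1)\}. \tag{A.12}$$

Thus $P_1\sim2\bar\Phi(Q)\cosh a$, where $a=\sqrt2Q^3/(3\sqrt\nu)$.

We claim that, for absolute constants $c_2,C_2>0$,

$$\limsup P_2/P_1^2\le C_2\ \text{ if }Q^2\le c_2\kappa,\qquad\limsup P_2/P_1^2\le1\ \text{ if }Q^2=o(\kappa). \tag{A.13}$$

Let $\rho=(t_1^Tt_2)^2$, so that $E\rho=1/\kappa$ and $Ee^{\kappa\rho/4}\le\sqrt2$. Since $P_1\ge e^{-Q^2}$, the event $\rho>1/2$ has probability $o(P_1^2)$ for small $c_2$.

Given $\rho\le1/2$, we use Kibble's representation [17], which can be checked by Laplace transforms. Let $J$ have generating function $Es^J=\{(1-\rho)/(1-\rho s)\}^{\nu/2}$. Given $J$, the variables $U_1,U_2$ are independent copies of $(1-\rho)\chi^2_{\nu+2J}$. Put

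$$D=\{(1-\rho)(\nu+2J)-\nu\}/\sqrt{2\nu}.$$

The generating function gives $E(D^2\mid\rho)=\rho$ and $E(e^{tD}\mid\rho)\le e^{C\rho t^2}$ for $|t|\le c\sqrt n$.

If $|D|\le Q/4$, both standardized thresholds that define $B_1$ in terms of $\chi^2_{\nu+2J}$ are at least $Q-2|D|$. Apply (A.12) at this point, and use $\bar\Phi(Q-t)\le\bar\Phi(Q)e^{(Q+1)t}$. This gives

$$P(B_1\mid\rho,J)\le\{1+o(1)\}P_1H,\qquad H=\exp(CQ|D|+C\rho Q^2).$$

If $|D|>Q/4$, the same bound follows from $P_1\ge e^{-Q^2}$. Hence

$$P_2/P_1^2\le\{1+o(1)\}E\{H^21(\rho\le1/2)\}+o(1).$$

For small $c_2$, $E\{H^41(\rho\le1/2)\}\le2Ee^{C\rho Q^2}\le2\sqrt2$. If $Q^2=o(\kappa)$, then also $H\to1$ in probability. This proves (A.13).

For (a), take $Q=bn^{1/6}$, with $b>0$ so small that $Q^2\le c_2\kappa$, and take $p=\lfloor\alpha/\{2\bar\Phi(Q)\}\rfloor$. The union bound gives $Q_{1-\alpha}\le Q$ for every choice of directions. With $a_0=\sqrt2b^3/3$, the lower limit of (A.11) is at least

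$$\frac{\alpha\cosh a_0}{1+C_2\alpha\cosh a_0},$$

which exceeds $\alpha$ when $\alpha$ is small.

For (b), take $Q^2=n^{\beta'}$ with $1/3<\beta'<\min(\beta,1/2)$, and $p=\lceil e^{Q^2/2}\rceil$. Then $pP_1\to\infty$, so the probability in (A.11) tends to 1. On the other hand, $\operatorname{var}(t_1^TZt_2\mid t_1,t_2)=1+\rho$, so

$$P\Big(\max_{j,l}|t_j^TZt_l|>\sqrt2Q\Big)\le2p\bar\Phi(Q)+2p^2E\bar\Phi\Big(\frac{\sqrt2Q}{\sqrt{1+\rho}}\Big)\le\frac CQ(1+Ee^{\rho Q^2})\to0.$$

Choose directions for which both limits hold. For each $\alpha$, the critical values of the variance band and of the constant-width envelope are eventually at most $Q$ and $\sqrt2Q$. Both then fail on $\bigcup_jB_j$.

*Part (c).* Use Example 2 with $\kappa=\lfloor n^\beta\rfloor$ and $q'$ degrees of freedom, where $q<q'<4(1+\beta)$. All three envelopes have width $O(\sqrt{\log n/n})$. For some $\epsilon>0$, the largest squared score exceeds $n^{1/2+\epsilon}$ with probability tending to 1.

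Condition on the position and value of this score. The other $n-1$ scores of the same component are within $o(1)$ in total variation of an unconditioned sample, because $nP(\xi_{11}^2>n^{1/2+\epsilon})\to0$. Their sample variance is $1+O_p(n^{-1/2})$ and their mean is $o_p(1)$. The corresponding diagonal value of $\hat G-G$ therefore exceeds $n^{-1/2+\epsilon}/2$ with probability tending to 1. □

### A.7 Proof of Theorem 4.1

Until the last paragraph, $n$, $\hat\Sigma$ and $\bar\xi$ refer to the pilot sample. We have $\|\hat\Sigma-I\|+|\bar\xi|=O_p(\kappa/\sqrt n)$, so $\hat\Sigma$ is invertible with probability tending to 1. Up to a rotation, which Step 3 of the procedure absorbs,

$$\hat\psi=\hat\Sigma^{1/2}\phi,\qquad\hat\xi_i=\hat\Sigma^{-1/2}(\xi_i-\bar\xi).$$

For unit $u$, let $M(u)=E(u^T\xi_1)^4=3+\sum_kc_ku_k^4$, where $c_k=s_k^2-2$.

Consider the functions $\xi\mapsto\min\{(v^T\xi-b)^4,L\}$ with $|v|\le2$ and $|b|\le1$. They form a VC-subgraph class of dimension $O(\kappa)$, bounded by $L$. Rosenthal's inequality bounds $E|v^T\xi_1-b|^q$, so their second moments are at most $CL^{2-q/4}$. By the maximal inequality for such classes ([10], Corollary 5.1), their empirical means have uniform error

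$$O_p\Big\{\Big(\frac{\kappa L^{2-q/4}\log n}n\Big)^{1/2}+\frac{\kappa L\log n}n\Big\}=O_p\{(\kappa n^{-q/8}\log n)^{1/2}+\kappa/\sqrt n\}.$$

This is $o_p(\kappa^{-1/2})$, because $\min(1/3,\beta)<q/16$.

The truncation bias is $O(L^{1-q/4})=o(\kappa^{-1/2})$. Substituting $v=\hat\Sigma^{-1/2}u$ and $b=v^T\bar\xi$ changes the untruncated expectation from $M(u)$ by $O_p(\kappa/\sqrt n)$. Thus $\sup_u|\hat M(u)-M(u)|=o_p(\kappa^{-1/2})$. The minimizing property and Lemma A.2 now give

$$\|\mathcal T\|=o_p(1),\qquad\mathcal T=\sum_kc_ke_k^{\otimes4}-\sum_k\hat c_k\hat o_k^{\otimes4},$$

where $\{e_k\}$ is the standard basis.

For symmetric $A$,

$$\operatorname{var}\{\operatorname{tr}(ZA)\}=2\|A\|^2+\sum_kc_k(e_k^TAe_k)^2.$$

By (A1), this covariance operator has spectrum in $[c,C]$. The fitted field is $\phi(x)^T\hat Z\phi(x')$, where $\hat Z=\hat\Sigma^{1/2}Z^*\hat\Sigma^{1/2}$, and $Z^*$ has the covariance above with $(\hat c_k,\hat o_k)$ in place of $(c_k,e_k)$.

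The map $A\mapsto\hat\Sigma^{1/2}A\hat\Sigma^{1/2}$ differs from the identity by $O_p(\sqrt\kappa\,\|\hat\Sigma-I\|)$ in Hilbert-Schmidt norm. The covariance operators of $\hat Z$ and $Z$ therefore differ in that norm by

$$O_p(\|\mathcal T\|+\kappa^{3/2}/\sqrt n)=o_p(1).$$

This proves $\sup|\hat V/V-1|=o_p(1)$. By (A.3), it also shows that the conditional law of $\hat Z$ is within $o_p(1)$ of the law of $Z$ in total variation.

Given the pilot sample, the set

$$\hat{\mathcal A}=\{A:\ |\phi(x)^TA\phi(x')|\le\hat Q_{1-\alpha}\hat V^{1/2}(x,x')\text{ on }\mathcal D\}$$

is fixed and convex. It has probability $1-\alpha$ under $\hat Z$, and hence probability $1-\alpha+o_p(1)$ under $Z$. Theorem 2.1(a), applied to the independent main sample, gives the coverage statement. None of these bounds involves $m$, $\phi$ or $\mathcal D$. □
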